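# Tree Depth by Vertex Cover: Subcubic Kernels and a Conditional Almost Cubic Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The tree depth problem, parameterized by the size $s$ of a given vertex cover, has a kernel with $O(s^3)$ vertices. Bannach and Tantau showed that TC⁰-circuits can compute such a kernel and that AC⁰-circuits can compute an exponential one. We determine how far these bounds can be improved, up to a factor of $s^\varepsilon$ in the bit size. Using the regularity lemma, we compute in polynomial time a kernel with $O(s^2)$ vertices and $o(s^3)$ edges, which can be stored in $o(s^3)$ bits. Using Ruzsa–Szemerédi graphs, we show that no deterministic polynomial-time compression achieves $O(s^{3-\varepsilon})$ bits unless NP = coNP. For AC⁰-circuits the lower bound holds without any assumption, and they can compute a kernel with $O(s^{3+\varepsilon})$ bits for every fixed $\varepsilon>0$.

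## 1 Introduction

A kernelization replaces an instance by an equivalent one whose size is bounded in terms of a parameter. Bannach and Tantau [4] studied how this size depends on the depth of the circuits that compute the kernel. One of their examples is $p_{\mathrm{vc}}$-TREE-DEPTH. The input consists of a graph $G$, an integer $k$, and a vertex cover $S$ of $G$. The parameter is $s=|S|$, and we ask whether $G$ has tree depth at most $k$.

For AC⁰ they obtain a kernel with $2^{\sqrt[\delta]{s}}$ vertices for every fixed $\delta$. For all classes from TC⁰ to P they list $O(s^3)$ vertices, the sequential bound of Kobayashi and Tamaki [16], which implies $O(s^4)$ edges. They close by asking whether their AC⁰-kernels can be made polynomial, and how lower bounds for such kernels could be proved. In the present paper we find the optimal exponent of the kernel size for tree depth, unconditionally for AC⁰ and assuming NP ≠ coNP for TC⁰, NC, and P.

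**Our Contributions.** The kernel size turns out to behave like the extremal function in the (6,3)-problem of Ruzsa and Szemerédi [19]: one can save an unbounded factor over $s^3$, but, unless NP = coNP, no polynomial factor.

On the positive side, we show that TC⁰-circuits can reduce the number of *edges* to $O(s^3)$, and that AC⁰-circuits can compute a kernel with $O(s^{3+\varepsilon})$ bits. In NC we reach $s(s+3)/2$ vertices and $\varepsilon s^3+O(1)$ edges for every fixed $\varepsilon>0$. In polynomial time this yields $o(s^3)$ edges and bits.

On the negative side, we encode the disjunction of $t$ satisfiability instances with $r$ variables in a graph with a vertex cover of size $O(t^{1/3+o(1)}r^5)$. This rules out deterministic polynomial-time compressions to $O(s^{3-\varepsilon})$ bits unless NP = coNP, and it rules out such AC⁰-compressions outright. Unless NP = coNP, the exponent 2 in our number of vertices is also optimal among kernels that increase the parameter by at most a constant factor. Table 1 gives an overview.

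*Table 1: Kernels for $p_{\mathrm{vc}}$-TREE-DEPTH. Here $\delta$ and $\varepsilon>0$ are arbitrary but fixed. The bit sizes for NC and P refer to a run-length encoding of the kernel.*

| | AC⁰ | TC⁰ | NC | P |
|---|---|---|---|---|
| Vertices in [4, 16] | $2^{\sqrt[\delta]{s}}$ | $O(s^3)$ | $O(s^3)$ | $O(s^3)$ |
| Vertices here | $O(s^{3+\varepsilon})$ | $O(s^3)$ | $s(s+3)/2$ | $s(s+3)/2$ |
| Bits here | $O(s^{3+\varepsilon})$ | $O(s^3\log s)$ | $\varepsilon s^3+O(1)$ | $o(s^3)$ |
| $O(s^{3-\varepsilon})$ bits are impossible | unconditionally | if NP ≠ coNP | if NP ≠ coNP | if NP ≠ coNP |

**Related Work.** Apart from [4, 16], the closest work concerns tree width. Jansen [15] improved the kernel of Bodlaender, Jansen, and Kratsch [6] from $O(s^3)$ to $O(s^2)$ vertices, and hence to $O(s^3)$ bits. He also ruled out $O(s^{2-\varepsilon})$ bits for tree width and path width unless NP ⊆ coNP/poly. Our Matching Rule transfers the idea of his kernel to tree depth. We are not aware of an earlier superlinear lower bound for $p_{\mathrm{vc}}$-TREE-DEPTH. The first polynomial AC⁰-kernels were given by Bannach, Skambath, and Tantau [3] for the hitting set problem.

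We borrow several further ideas.

- Dell and van Melkebeek [11] introduced progression-free sets to kernel lower bounds.
- Jansen [15] used a cobipartite gadget to select one of many instances.
- Bonnet, Neuen, and Sokołowski [8] bound tree depth by comparing the root paths of three cliques.
- Assadi et al. [2] used the regularity lemma to sparsify matching instances, where Ruzsa–Szemerédi graphs are also the obstacle.
- Lower bounds for compression by AC⁰-circuits go back to Dubrov and Ishai [12]. We use the correlation argument of Chattopadhyay and Santhanam [10].

**Organization of This Paper.** Section 2 fixes the terminology. Section 3 presents the constant-depth kernels and Section 4 the subcubic kernel. The lower bounds are proved in Section 5, which depends only on Section 2.

## 2 Tree Depth, Layouts, and Kernelization

For an instance $(G,k,S)$ we write $I=V(G)\setminus S$, which is an independent set. For $p\subseteq S$ let $I(p)=\{v\in I\mid p\subseteq N(v)\}$. We assume $s\ge1$ and discard isolated vertices of $I$. We write $[m]=\{1,\dots,m\}$.

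An instance is encoded by $k$, a list of the vertices of $S$, and a list of edges that may contain blank entries. Vertex names are binary strings of a common length. A *compression* maps each instance to a string whose membership in some fixed language gives the answer. A *kernelization* is a compression into the problem itself. All algorithms are deterministic, and all circuit families in upper bounds are uniform (DLOGTIME-uniform for AC⁰ and TC⁰). Padding at the end of a circuit's output does not count towards its size.

The *tree depth* $\mathrm{td}(G)$ is the least height, counted in vertices, of a rooted forest on $V(G)$ in which every edge of $G$ joins a vertex to one of its ancestors. Conventions that shift this number by one do not affect our results. We always have $\mathrm{td}(G)\le s+1$. All our rules keep $S$ and preserve the tree depth exactly, so our kernels simply output $\min(k,s+1)$ as the new threshold.

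**Layouts.** It is convenient to allow several vertices at one node. A *layout* of $G$ places the vertices at nodes of a rooted tree such that adjacent vertices are *comparable*, meaning that they lie on a common root path. The *load* of a root path, and of its last node, is the number of vertices on the path. The *height* of a layout is its largest load.

The least height of a layout is $\mathrm{td}(G)$, since we can expand each node into a chain and contract empty nodes. We write $\mathrm{lca}(a,b)$ for the lowest common ancestor of the nodes of $a$ and $b$. The following observations will be used throughout.

- **(L1)** Pairwise comparable vertices, in particular the vertices of a clique, lie on one root path.
- **(L2)** If $a$ and $b$ are incomparable, all their common neighbors lie on the root path of $\mathrm{lca}(a,b)$. In particular, suppose that $a$ lies on a root path $\pi$ but not on $\pi'$, and that $b$ lies on $\pi'$ but not on $\pi$. Then $a$ and $b$ are incomparable, and their common neighbors lie on both paths.
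- **(L3)** *Lifting* vertices, that is, moving them to ancestors of their nodes, keeps comparable vertices comparable. If we ask for a vertex to be lifted to several nodes, it goes to the highest one.
- **(L4)** Suppose that the neighbors of $v\in I$ lie on the root path of a node of load at most $k-1$. Then we can *hang* $v$ at a new child of that node, where it has load at most $k$. Since $I$ is independent, this can be done for many vertices at once.

## 3 Parallel Kernels in Constant Depth

Two vertices with many common neighbors must be comparable. The kernels in [4, 16] use this fact to delete vertices. We use it to delete edges.

**Marking Rule.** For every $p\subseteq S$ that is a singleton or a nonadjacent pair, choose a set $M_p\subseteq I(p)$ with $M_p=I(p)$ or $|M_p|\ge s+1$. Mark all edges between $p$ and $M_p$. Delete all unmarked edges between $S$ and $I$.

**Lemma 3.1.** *The Marking Rule preserves the tree depth.*

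*Proof.* Let $G'$ be the resulting subgraph. Take a layout of $G'$ of height $k=\mathrm{td}(G')\le s+1$ with at most one vertex per node. We turn it into a layout of $G$.

Consider a deleted edge $uv$ with $u\in S$ and $v\in I$. Every other vertex $h\in N_G(v)$ is adjacent to $u$ or has $s+1$ common neighbors with $u$ in $G'$, because $v\notin M_{\{u,h\}}$. By (L2), $u$ is therefore comparable with all of $N_G(v)$. Moreover, $v\notin M_{\{u\}}$, so $u$ has at least $s+1$ neighbors in $G'$. At most $s$ of them lie above $u$. Hence one lies below $u$, and the node of $u$ has load at most $k-1$.

Now consider a vertex $v\in I$ that has lost an edge. If a remaining neighbor $b$ lies below $v$, then every lost neighbor is comparable with $b$ and thus with $v$, and $v$ can stay.

Otherwise all remaining neighbors lie above $v$, so $N_G(v)$ lies on a root path. Let $a$ be its lowest vertex. If $av$ was not deleted, $v$ can stay. If it was deleted, we hang $v$ below $a$.

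These moves do not change the position or increase the load of any vertex of $S$, so they can all be made. ∎

**Theorem 3.2.** *There is a uniform family of TC⁰-circuits that computes a $p_{\mathrm{vc}}$-TREE-DEPTH kernel with $O(s^3)$ edges and $O(s^3\log s)$ bits. For every $\varepsilon>0$, there is a uniform family of AC⁰-circuits that computes a kernel with $O(s^{3+\varepsilon})$ bits.*

*Proof.* Let $n$ be the input length and $L=s+1$. The circuits first rename each vertex by the position of its first occurrence, a number in $[n]$.

The TC⁰-circuit takes as $M_p$ the first $\min(L,|I(p)|)$ elements of $I(p)$. It then numbers the surviving vertices and edges consecutively and outputs them. For this it only has to count up to $O(s^3)$.

For AC⁰, fix an integer $\lambda\ge4/\varepsilon$. If $L\le\log^\lambda n$, the circuit simulates the TC⁰-circuit, as polylogarithmic thresholds are available in uniform AC⁰ [18, 4]. So assume $\log n<L^{1/\lambda}$ and, without loss of generality, that $n$ is large. We use hashing in the style of Sipser [20].

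A prime $q$ *isolates* $a$ in a set $A\subseteq[n]$ if no other element of $A$ is congruent to $a$ modulo $q$. A tuple of $\lambda+1$ primes up to $L^{1+3/\lambda}$ is *good* for $A$ if each element of $A$ is isolated by one of them.

Every set $A$ with $|A|\le L$ has a good tuple. Indeed, there are at least $L^{1+2/\lambda}$ primes in the range, and at most $L\log n\le L^{1+1/\lambda}$ of them fail to isolate a given element. A random tuple is thus not good with probability at most $L\cdot L^{-(\lambda+1)/\lambda}<1$.

The circuit takes as $M_p$ the longest initial segment of $I(p)$ that has a good tuple, which is a valid choice for the Marking Rule. With the first good tuple $(q_0,\dots,q_\lambda)$, it stores each $a\in M_p$ in slot $(i,a\bmod q_i)$, where $q_i$ is the first prime that isolates $a$. All of this is first-order definable.

There are $O(L^{1+3/\lambda})$ slots for each of the $O(s^2)$ sets $p$. Each slot contributes at most two edges or blanks of $O(\log n)$ bits. Together with $G[S]$, the output has $O(s^{3+4/\lambda})$ bits. ∎

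## 4 Parallel Kernels of Subcubic Size

The subcubic kernel is computed in three steps. We first reduce $I$ to quadratic size. We then add edges inside $S$ that do not change the tree depth. After this, the Marking Rule leaves only few edges.

**Reducing the Number of Vertices.** Consider the bipartite graph that joins each set $p\subseteq S$ of size one or two to the vertices of $I(p)$.

**Matching Rule.** Delete all vertices of $I$ that are not covered by some fixed maximum matching of this graph.

**Lemma 4.1.** *The Matching Rule preserves the tree depth and leaves at most $s(s+3)/2$ vertices.*

*Proof.* At most $s(s+1)/2$ vertices of $I$ are matched, which gives the bound.

Let $J\subseteq I$ consist of the unmatched vertices of $I$ and all vertices of $I$ reachable from them by alternating paths. Let $\mathcal Q$ be the set of all singletons and pairs contained in $N(v)$ for some $v\in J$. Since there is no augmenting path, every $p\in\mathcal Q$ is matched to a vertex $v_p\in J$.

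Take a layout of the reduced graph of height $k$. For each incomparable pair $p\in\mathcal Q$, lift one of its two vertices to the node of $v_p$, which is above both by (L2). Then remove all vertices of $J$ from the layout. Now all pairs in $\mathcal Q$ are comparable.

Each lifted vertex takes the place of a different removed vertex $v_p$ with $|p|=2$. Thus no load increases, and the load strictly decreases on every root path that contained some $v_{\{a\}}$.

Let $v\in J$. Its neighbors now lie on a root path; let $a$ be a lowest one. In the old layout, some root path contained both $a$ and $v_{\{a\}}$. This path still contains $a$ and now has load at most $k-1$. So we can hang $v$ below $a$. Doing this for all $v\in J$ gives a layout of $G$ of height at most $k$. ∎

**Fact 4.2** ([9]). *Bipartite matching is in NC. In particular, the size of a maximum matching of a bipartite graph can be computed in NC.*

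This suffices to apply the rule in NC. We keep the $i$th vertex of $I$ if the first $i$ vertices admit a larger matching than the first $i-1$. The kept vertices form the greedy basis of a transversal matroid, so they are exactly the vertices of $I$ covered by some maximum matching.

**Reducing the Number of Edges.** A pair $(A,B)$ of disjoint vertex sets is *$\eta$-regular* if, for all $A'\subseteq A$ and $B'\subseteq B$ with $|A'|\ge\eta|A|$ and $|B'|\ge\eta|B|$, the edge densities of $(A',B')$ and $(A,B)$ differ by at most $\eta$.

**Fact 4.3** (Alon et al. [1]). *For every $\eta>0$ there is a number $M$ with the following property. Every graph with $s>M$ vertices has a partition $V_0,V_1,\dots,V_m$ with $1/\eta\le m\le M$, $|V_0|\le\eta s$, and $|V_1|=\dots=|V_m|$, in which all but at most $\eta m^2$ of the pairs $(V_i,V_j)$ with $1\le i<j\le m$ are $\eta$-regular. For fixed $\eta$, such a partition can be computed in NC.*

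Fix an integer $c\ge8$ and let $\eta=c^{-3}$. We assume that $s$ is sufficiently large in terms of $c$.

An *assignment* for a set $\mathcal P$ of pairs from $S$ gives each $p\in\mathcal P$ at most $c$ *partners* from $I(p)$, such that no vertex is used twice. A pair with $c$ partners is *full*. A maximal assignment corresponds to a maximal matching in a graph with $c$ copies of each pair, so one can be found in NC [17]. Maximality means:

> (∗) If $v\in I$ is not a partner, then every $p\in\mathcal P$ with $p\subseteq N(v)$ is full.

For each $u\in S$, compute a maximal assignment for the pairs containing $u$. Let $X_u$ be its set of partners, so $|X_u|\le cs$.

We compute a further set $X\subseteq I$ in rounds. Initially $\mathcal P$ contains all pairs from $S$. Each round proceeds as follows.

1. Compute a new maximal assignment for $\mathcal P$. If it has at most $s^2/c$ partners, call it the *final assignment*, let $X$ be its set of partners, and stop.
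2. Otherwise let $\Gamma$ be the graph on $S$ whose edges are the pairs that have a partner. Apply Fact 4.3 to $\Gamma$. Call a pair of distinct classes $V_i,V_j$ with $i,j\ge1$ *dense* if it is $\eta$-regular and has density at least $2\eta$.
3. *Discard* from $\mathcal P$ every pair that runs between the two classes of a dense pair, whether or not it is an edge of $\Gamma$.

In step 2, the graph $\Gamma$ has more than $s^2/c^2$ edges. Each of the following four kinds accounts for at most $\eta s^2$ of them: edges meeting $V_0$, edges inside another class, edges in irregular pairs, and edges in pairs of density below $2\eta$. A round therefore discards more than $s^2/c^2-4s^2/c^3\ge s^2/(2c^2)$ pairs. Hence step 2 is executed fewer than $c^2$ times.

**Completion Rule.** For all distinct $u,h\in S$ with $|I(\{u,h\})\setminus(X\cup X_u)|>5s/c$, add the edge $uh$.

The point of this rule is that its threshold is a small fraction of $s$. Such a pair may well be incomparable in an optimal layout, and we have to show that the layout can then be rearranged. We first show that discarded pairs cause little trouble.

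**Lemma 4.4.** *For every layout of $G$ of height at most $s+1$, there is a set $Z\subseteq S$ with $|Z|\le3s/c$ that contains a vertex of every incomparable discarded pair.*

*Proof.* Number the leaves of the tree from left to right. For a vertex $a$, the leaves in the subtree of its node form an interval $[\ell(a),r(a)]$. Two vertices are incomparable if, and only if, their intervals are disjoint.

Consider one round, and let $w\ge(1-\eta)s/M$ be the size of the classes. For each class $V_i$ with $i\ge1$, let $A_i$ consist of the $\lceil\eta w\rceil$ vertices with the smallest values of $r$. Let $B_i$ consist of the $\lceil\eta w\rceil$ vertices with the largest values of $\ell$. Put all sets $A_i$ and $B_i$ into $Z$. For large $s$ this adds at most $3\eta s$ vertices per round, and at most $3s/c$ in total.

Suppose that $a\in V_i\setminus Z$ and $b\in V_j\setminus Z$ are incomparable, where $(V_i,V_j)$ is dense. By symmetry, assume $r(a)<\ell(b)$. For all $a'\in A_i$ and $b'\in B_j$ we then have
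$$r(a')\le r(a)<\ell(b)\le\ell(b').$$
By (L2), every common neighbor of $a'$ and $b'$ lies on the root path of leaf number $r(a)$.

By regularity, $\Gamma$ has at least $\eta^3w^2$ edges between $A_i$ and $B_j$, and each has a partner of its own. So that leaf has load at least $\eta^3w^2$. For large $s$ this exceeds $s+1$, a contradiction. ∎

**Lemma 4.5.** *The Completion Rule preserves the tree depth.*

*Proof.* We add the edges one at a time. Let $G^*$ be the current graph and $uh$ the next edge, so that
$$Y=I(\{u,h\})\setminus(X\cup X_u)$$
has more than $5s/c$ elements. Take a layout of $G^*$ of height $k=\mathrm{td}(G^*)\le s+1$. It is also a layout of $G$, so Lemma 4.4 provides a set $Z$. We may assume that $u$ and $h$ are incomparable. All sets and lowest common ancestors below refer to this original layout.

Let $p_1,\dots,p_m$ be the nodes on the path from the root to the node of $u$. By (L2), all of $Y$ lies on this path. Let $Z_u$ be the set of vertices that have a neighbor in $Y$ and are incomparable with $u$. For $z\in Z_u$, the pair $\{u,z\}$ is full in the assignment for $u$ by (∗), and its $c$ partners lie on the path. Hence $|Z_u|\le s/c$.

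For $0\le i\le m$ define
$$g_i=\bigl|\{y\in Y\mid y\text{ lies on }p_1,\dots,p_i\}\bigr|-\bigl|\{z\in Z_u\mid \mathrm{lca}(z,u)\in\{p_1,\dots,p_i\}\}\bigr|.$$
Then $g_0=0$ and $g_m>4s/c$. Choose $j$ such that $g_j$ is minimum. Let $Y'$ contain the vertices of $Y$ on $p_{j+1},\dots,p_m$, and let $Z'$ contain the $z\in Z_u$ for which $\mathrm{lca}(z,u)$ is one of these nodes. Since $g_m-g_j>4s/c$, the set $Y'$ is not empty. We modify the layout in three steps.

*Step 1: Remove $Y'$ and lift every $z\in Z'$ to $\mathrm{lca}(z,u)$.* Consider a root path whose last node among $p_1,\dots,p_m$ is $p_i$. If $i\le j$, its load does not increase. If $i>j$, its load decreases by at least $g_i-g_j\ge0$. In particular, every root path through $p_m$ loses more than $4s/c$.

If $z\in Z_u$ is adjacent to some $y\in Y'$, then $y$ lies on the root path of $\mathrm{lca}(z,u)$, so $z\in Z'$. Thus all neighbors of $Y'$, including $h$, are now comparable with $u$.

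*Step 2: Lift all vertices of $Z$ that lie below $p_m$ to $p_m$.* This affects only root paths through $p_m$, and it adds at most $3s/c$ to each.

*Step 3: For every incomparable pair $\{a,b\}$ below $p_m$ that is full in the final assignment, lift one of its vertices to $\mathrm{lca}(a,b)$.* Again only root paths through $p_m$ are affected. If $\mathrm{lca}(a,b)$ lies on such a path, then in the original layout so did the $c$ partners of $\{a,b\}$. The path held at most $s$ vertices besides $u$, so this step adds at most $s/c$ to it.

Altogether, no load has increased, and all root paths through $p_m$ have load at most $k-1$.

It remains to reinsert each $y\in Y'$. We claim that any two of its neighbors $a,b$ are now comparable. Both are comparable with $u$, so this is clear if one of them lies on $p_1,\dots,p_m$. Otherwise both lie below $p_m$, and neither belongs to $Z$ because of Step 2. If they were originally incomparable, the pair $\{a,b\}$ was therefore never discarded. Since $y\notin X$, it is full in the final assignment by (∗), and Step 3 has made it comparable.

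As $u\in N(y)$, a lowest neighbor of $y$ lies at or below $p_m$, and we can hang $y$ below it. The result is a layout of $G^*+uh$ of height at most $k$. ∎

**Theorem 4.6.** *For every $\varepsilon>0$ there is a uniform family of NC-circuits that computes a $p_{\mathrm{vc}}$-TREE-DEPTH kernel with at most $s(s+3)/2$ vertices and at most $\varepsilon s^3+O(1)$ edges. The circuits can output the kernel in a run-length encoding of at most $\varepsilon s^3+O(1)$ bits.*

*Proof.* Fix a large constant $c$ and apply the Matching Rule. If $s$ is too small for the Completion Rule, the instance now has constant size. Otherwise apply the Completion Rule and then the Marking Rule with $|M_p|\le s+1$. The result is correct by Lemmas 4.1, 4.5, and 3.1. The number of rounds is constant, so all steps are in NC.

We count the surviving edges $uv$ with $u\in S$ and $v\in I$.

- At most $s^3/c$ have $v\in X$.
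- At most $cs^2$ have $v\in X_u$.
- At most $s(s+1)$ were marked for the singleton $\{u\}$.
- Every other edge was marked for a pair $\{u,h\}$ that is still nonadjacent, and has $v\in I(\{u,h\})\setminus(X\cup X_u)$. There are at most $5s/c$ such edges for each ordered pair $(u,h)$.

Including the edges inside $S$, we get $6s^3/c+O(cs^2)$ edges, which is at most $7s^3/c$ for large $s$.

The adjacency matrix between $S$ and $I$ has at most $s^3$ entries. We write down the gaps between consecutive ones, using $2\lfloor\log g\rfloor+1$ bits for a gap $g$. By concavity of the logarithm, this takes $O(s^3\log(c)/c)$ bits. The rest of the instance takes $O(s^2)$ bits. Choosing $c$ large enough proves the claim. ∎

The algorithm behind Fact 4.3 is the same for all $\eta$, and its bounds are explicit. Hence our kernelization runs in sequential time $f(c)\cdot n^{O(1)}$, and the bounds above hold for $s\ge f(c)$, for some computable $f$. Letting $c$ grow slowly enough with $s$ that $f(c)\le s$, we obtain:

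**Corollary 4.7.** *A $p_{\mathrm{vc}}$-TREE-DEPTH kernel with at most $s(s+3)/2$ vertices and $o(s^3)$ edges can be computed, and encoded in $o(s^3)$ bits, in polynomial time.*

## 5 Lower Bounds for the Size of Kernels

We now store almost $s^3$ formulas in a single instance. The construction has two parts. A selection gadget lets the layout choose an induced subgraph. In the core graph, each such choice tests one assignment against one formula.

**Selecting a Subgraph.** Let $\Omega_1,\dots,\Omega_q$, with $q\ge2$, be disjoint nonempty alphabets with union $\Omega$. A *selection* is a set $\sigma$ that contains exactly one symbol from each alphabet. Given sets $D_x$ for $x\in\Omega$, we write $D_\sigma=\bigcup_{x\in\sigma}D_x$.

**Lemma 5.1.** *Let $(G,k,S)$ be an instance with $k\ge1$, and let $D_x\subseteq S$ for $x\in\Omega$. In time polynomial in $|V(G)|+|\Omega|+k$, one can construct an instance $(G^+,k^+,S^+)$ with $|S^+|=|S|+O(|\Omega|^2k)$ such that*
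$$\mathrm{td}(G^+)\le k^+\iff|D_\sigma|+\mathrm{td}(G-D_\sigma)\le k\ \text{ for some selection }\sigma.$$
*The graph $G^+$ arises from $G$ by adding vertices and edges. These additions, $k^+$, and $S^+$ do not depend on the edges of $G$.*

*Proof.* Let $W=k+1$, and let $E$ be the set of pairs of symbols from different alphabets. We add two cliques.

- The clique $P$ consists of a block $P_x$ of $W$ vertices for each $x\in\Omega$, and $\binom q2W$ further vertices.
- The clique $Q$ consists of a block $Q_e$ of $W$ vertices for each $e\in E$, and $(|\Omega|-q)W$ further vertices.

We join $P$ completely to $V(G)$. Whenever $x\in e$, we join $Q_e$ completely to $P_x\cup D_x$. Let $S^+=S\cup P\cup Q$ and $k^+=\Theta+k$, where
$$\Theta=(|\Omega|+|E|)W=|P|+\Bigl(|E|-\tbinom q2\Bigr)W=|Q|+qW.$$

Suppose first that $\sigma$ satisfies the inequality. At the root we place $D_\sigma$, the blocks $P_x$ with $x\in\sigma$, and the blocks $Q_e$ with $e\not\subseteq\sigma$. One child receives the rest of $Q$. Another child receives the rest of $P$, and below it we attach an optimal layout of $G-D_\sigma$. This is a layout of $G^+$. Both children have load $\Theta+|D_\sigma|$, so the height is at most $k^+$.

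For the converse, take a layout of height at most $k^+<\Theta+W$. Let $\pi_P$ and $\pi_Q$ be the shortest root paths containing $P$ and $Q$, respectively. Call $e\in E$ *free* if some vertex of $Q_e$ is not on $\pi_P$.

The bound on the load of $\pi_P$ shows that at least $\binom q2$ pairs are free. The bound on the load of $\pi_Q$ shows that fewer than $(q+1)W$ vertices of $P$ lie on $\pi_Q$. So at most $q$ blocks $P_x$ lie completely on $\pi_Q$, and some vertex of $P$ is not on $\pi_Q$.

By (L2), a vertex of $Q$ outside $\pi_P$ and a vertex of $P$ outside $\pi_Q$ are incomparable, and thus nonadjacent. Hence, if $x$ belongs to a free pair, $P_x$ lies completely on $\pi_Q$. The at least $\binom q2$ free pairs therefore use at most $q$ symbols. They must be exactly the pairs within a selection $\sigma$.

Every vertex of $D_\sigma$ is adjacent to a vertex of $Q$ outside $\pi_P$ and to a vertex of $P$ outside $\pi_Q$, so it lies on $\pi_P$. Counting $P$, the blocks of the pairs that are not free, and $D_\sigma$, we find $\Theta+|D_\sigma|$ vertices on $\pi_P$ that do not belong to $G-D_\sigma$.

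Finally, some vertex of $G-D_\sigma$ has at least $\mathrm{td}(G-D_\sigma)$ vertices of this graph on its root path, unless the graph is empty and we are done. That vertex is adjacent to all of $P$, so its root path contains $\pi_P$ or is contained in it. The longer of the two paths has load at least $\Theta+|D_\sigma|+\mathrm{td}(G-D_\sigma)$, which proves the claim. ∎

**The Core Graph.** The formulas will be stored in the neighborhoods of almost $s^2$ vertices of $I$. Reading one of these neighborhoods will force almost $s$ other vertices of $I$ to the top of the layout. We arrange that putting them there costs nothing extra, because they subdivide an induced matching that has to be cut anyway. The induced matchings come from the construction of Ruzsa and Szemerédi [19], which rests on the following fact.

**Fact 5.2** (Behrend [5]). *For every $m$, one can construct in time polynomial in $m$ a set $B\subseteq[m]$ of size $m/2^{O(\sqrt{\log m})}$ in which $z_1+z_3=2z_2$ holds only if $z_1=z_2=z_3$.*

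Fix $m$, such a set $B$, a dimension $d\ge1$, and $r\ge1$ Boolean variables. Let $\Lambda$ be the set of all clauses with one, two, or three literals on distinct variables. Every truth assignment falsifies exactly $\rho=r+\binom r2+\binom r3$ of them. Suppose that we are given a formula $F_{a,z,j}\subseteq\Lambda$ for every triple
$$(a,z,j)\in[m]^d\times B^d\times[m]^d.$$
Let $y=|B|^d-1$ and $k_0=3y+\rho+1$. The vertex cover $S$ of the core graph $G$ consists of the following vertices.

- For every $x\in[3m]^d$ and $i\in[d]$, there is a set $R_{x,i}$ of two *row vertices* and a set $C_{x,i}$ of two *column vertices*. Let $R$ and $C$ be the respective unions.
- The set $U$ contains a *clause vertex* $u_{j,\gamma}$ for every $j\in[m]^d$ and $\gamma\in\Lambda$.
- The set $H$ contains a *hub* $h_a$ for every $a\in[m]^d$.
- There are two further vertices $r_0$ and $c_0$, and a set $H_0$ of $2y+\rho$ vertices.

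The edges inside $S$ are those of the three cliques
$$K_1=U\cup R\cup\{r_0\},\qquad K_2=U\cup C\cup\{c_0\},\qquad K_3=H\cup H_0.$$
The set $I$ contains a vertex $v_{a,z}$ for every $a\in[m]^d$ and $z\in B^d$, with
$$N(v_{a,z})=\{h_a\}\ \cup\ \bigcup_{i\in[d]}\bigl(R_{a+z,i}\cup C_{a+2z,i}\bigr)\ \cup\ \{u_{j,\gamma}\mid j\in[m]^d,\ \gamma\in F_{a,z,j}\}.$$

We use $d+r$ alphabets. For each coordinate there is a copy of $[m]\times B\times[m]$, and for each variable there is a copy of $\{0,1\}$. A selection is then a triple $(a,z,j)$ together with a truth assignment $\beta$. Under this selection, the following vertices are *alive*:

- the hub $h_a$;
- the clause vertices $u_{j,\gamma}$ for which $\beta$ falsifies $\gamma$;
- for every $z'\in B^d\setminus\{z\}$, the sets $R_{a+z',i}$ and $C_{a+2z',i}$, where $i$ is the first coordinate in which $z'$ differs from $z$;
- the vertices $r_0$ and $c_0$, and all of $H_0$ and $I$.

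For every vertex, being alive is a conjunction of conditions on single symbols. This is clear for hubs and clause vertices. The set $R_{x,i}$ is alive if, and only if,
$$x_l-a_l=z_l\ \text{ for }l<i,\qquad x_i-a_i\in B\setminus\{z_i\},\qquad x_l-a_l\in B\ \text{ for }l>i.$$
For $C_{x,i}$ the same conditions apply to $(x_l-a_l)/2$.

With each symbol we associate the set of vertices whose condition it violates. Then $D_\sigma$ is exactly the set of vertices that are not alive. There are always one hub, $\rho$ clause vertices, $2y$ row vertices, and $2y$ column vertices alive. Thus $|D_\sigma|$ is a number $k_1$ that does not depend on $\sigma$.

**Lemma 5.3.** *For every selection $\sigma=(a,z,j,\beta)$, we have $\mathrm{td}(G-D_\sigma)\le k_0$ if, and only if, $\beta$ satisfies $F_{a,z,j}$.*

*Proof.* In this proof, all sets and neighborhoods are restricted to alive vertices. The vertices of $I$ are of three kinds.

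1. The vertex $v^*=v_{a,z}$ is adjacent to $h_a$ and to those $u_{j,\gamma}$ for which $\gamma\in F_{a,z,j}$ is falsified by $\beta$. It has no other neighbors.
2. The $y$ vertices in $Y=\{v_{a,z'}\mid z'\ne z\}$ are adjacent to $h_a$ and possibly to clause vertices. Each also has two row neighbors and two column neighbors, which it shares with no other vertex of $Y$.
3. A vertex $v_{a',z'}$ with $a'\ne a$ is not adjacent to the hub, and it cannot have both a row and a column neighbor. Indeed, suppose $a'+z'=a+z_1$ and $a'+2z'=a+2z_2$ with $z_1,z_2\in B^d$. Subtracting gives $z_1+z'=2z_2$. Fact 5.2, applied in each coordinate, yields $z'=z_1$ and thus $a'=a$.

Assume that $\beta$ satisfies the formula, so that $N(v^*)=\{h_a\}$. We place $Y$ at the root and give the root two children. The first holds $h_a$ and has a child holding $H_0$. The second holds $U$ and has two children holding $R$ and $C$, which in turn have children holding $r_0$ and $c_0$, respectively.

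All three leaves have load $k_0$. We hang $v^*$ below $h_a$, and each vertex of the third kind below the node of $R$ or of $C$. This is a layout of height $k_0$.

Now assume that $\beta$ falsifies the formula, so that $v^*$ has a neighbor $u\in U$. Suppose there is a layout of height at most $k_0$. Let $\pi_1,\pi_2,\pi_3$ be root paths containing $K_1,K_2,K_3$, respectively.

We first add up the loads of $\pi_1$ and $\pi_2$. The cliques contribute $|K_1|+|K_2|=2(2y+\rho+1)$. By (L2), for every $v\in Y$ one of the following holds: both its row neighbors lie on $\pi_2$, both its column neighbors lie on $\pi_1$, or $v$ lies on both paths. In each case $v$ accounts for two further units, and no unit is counted twice. The sum is already $2k_0$, so $h_a$ does not lie on $\pi_1$.

Next we compare $\pi_1$ with $\pi_3$. Choose a row neighbor for each $v\in Y$, and choose the neighbor $u$ for $v^*$. These are $y+1$ distinct vertices on $\pi_1$. The hub $h_a$ lies on $\pi_3$ but not on $\pi_1$, and it is adjacent to all of $Y\cup\{v^*\}$. By (L2), for each $v\in Y\cup\{v^*\}$, the vertex $v$ or its chosen neighbor lies on $\pi_3$. The load of $\pi_3$ is thus at least
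$$|K_3|+y+1=(2y+\rho+1)+y+1=k_0+1,$$
a contradiction. ∎

**Theorem 5.4.** *Given $t$ formulas in 3CNF over $r$ variables, one can construct in polynomial time an instance of $p_{\mathrm{vc}}$-TREE-DEPTH with parameter $O(t^{1/3+o(1)}r^5)$ that is a yes-instance if, and only if, one of the formulas is satisfiable. Its vertices, threshold, and vertex cover depend only on $t$ and $r$. The presence of each edge is either fixed or indicates whether one particular formula contains one particular clause.*

*Proof.* Let $m=2^d$. The number of triples is then $(m^2|B|)^d=2^{3d^2-O(d^{3/2})}$. Choose the least $d\ge1$ for which this is at least $t$, so that $3d^2\le(1+o(1))\log t$. Distribute the formulas over the triples, with repetitions if necessary.

Apply Lemma 5.1 to the core graph with $k=k_0+k_1$. By Lemma 5.3, the result is a yes-instance exactly if some truth assignment satisfies some formula.

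In the core graph, both $|S|$ and $k$ are $O(d(3m)^dr^3)$, and we have $|\Omega|\le dm^3+2r$. The new parameter is therefore
$$O\bigl(d^3\,3^d\,m^{d+6}\,r^5\bigr)=2^{d^2+O(d)}r^5=O\bigl(t^{1/3+o(1)}r^5\bigr).$$
Only the edges between $I$ and $U$ depend on the formulas. ∎

**Consequences for Polynomial Time.** Theorem 5.4 is an OR-cross-composition in the sense of Bodlaender, Jansen, and Kratsch [7]. They proved the following fact with the conclusion NP ⊆ coNP/poly. Fomin and Golovach recently strengthened the conclusion.

**Fact 5.5** ([13, Theorem 4]). *Let $b>0$. Suppose that a deterministic polynomial-time algorithm maps any $t$ instances of an NP-hard language, each of length at most $\ell$, to an instance of a parameterized problem that expresses their disjunction. Suppose that for a fixed polynomial $p$ and every $\eta>0$, the parameter is $O(t^{1/b+\eta}p(\ell))$. If the problem has a deterministic polynomial-time compression to $O(s^{b-\varepsilon})$ bits for some $0<\varepsilon<b$, where $s$ is the parameter, then NP = coNP.*

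**Corollary 5.6.** *Let $\varepsilon>0$. Unless NP = coNP, none of the following can be computed for $p_{\mathrm{vc}}$-TREE-DEPTH in deterministic polynomial time:*

1. *a compression to $O(s^{3-\varepsilon})$ bits;*
2. *a kernel with $O(s^{3-\varepsilon})$ edges;*
3. *a kernel with $O(s^{2-\varepsilon})$ vertices whose vertex cover has size $O(s)$.*

*Proof.* The first claim follows from Theorem 5.4 and Fact 5.5. After discarding isolated vertices, a kernel of the second kind can be written with $O(s^{3-\varepsilon}\log s)$ bits. A kernel of the third kind is described by the rows of its adjacency matrix that belong to the vertex cover, which have $O(s^{3-\varepsilon})$ bits in total. ∎

**Consequences for Constant Depth.** Since each edge in Theorem 5.4 depends on a single clause, we can replace the complexity assumption by a known circuit lower bound.

**Fact 5.7** (Håstad [14]). *For every fixed $\Delta$, an AC-circuit of depth $\Delta$ and size $M$ agrees with the parity of $n$ bits on at most a fraction $\frac12+2^{-\Omega(n/\log^{\Delta-1}M)}$ of all inputs.*

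**Theorem 5.8.** *For no $\varepsilon>0$ is there a family of AC⁰-circuits, uniform or not, that compresses $p_{\mathrm{vc}}$-TREE-DEPTH to $O(s^{3-\varepsilon})$ bits.*

*Proof.* Suppose there is such a family, where we may assume $\varepsilon<1$. For $x\in\{0,1\}^\ell$, consider the formula on the variables $w_0,\dots,w_\ell$ that has the unit clauses $\neg w_0$ and $w_\ell$, and for each $i$ two clauses expressing $w_i=w_{i-1}\oplus x_i$. It is satisfiable if, and only if, $x$ has odd parity.

Apply Theorem 5.4 to the formulas of $t$ such strings, where $\ell$ is polylogarithmic in $t$. We reserve a list entry for every possible edge, so each bit of the instance depends on at most one of the $t\ell$ input bits. The compression outputs at most $b=t^{1-\varepsilon/3+o(1)}$ bits.

The no-instances arise from the inputs in which all $t$ strings have even parity. These form a fraction $2^{-t}$ of all inputs. So some output is produced by no-instances that make up a fraction of at least $2^{-t-b-1}$ of all inputs. By correctness, no yes-instance has this output.

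Consider the circuit that answers "even" if the compression produces this output, and "odd" otherwise. Its size is polynomial in $t$, and its depth is a constant $\Delta$ that does not depend on $\ell$. It is correct on all inputs of odd total parity and on all inputs for which it answers "even". It thus agrees with parity on a fraction of at least $\frac12+2^{-t-b-1}$.

Fact 5.7 gives $t+b+1=\Omega(t\ell/\log^{\Delta-1}t)$. For $\ell=\lceil\log^\Delta t\rceil$ and large $t$, this contradicts $b=o(t)$. ∎

## 6 Conclusion and Outlook

For tree depth parameterized by a vertex cover, the optimal exponent of the bit size of a kernel is 3. This holds unconditionally for AC⁰, and it holds for TC⁰, NC, and P unless NP = coNP. Additional circuit depth therefore does not improve the exponent, although polynomial time does suffice to get below every constant multiple of $s^3$.

The saving in Corollary 4.7 comes from the regularity lemma and grows extremely slowly. It would be interesting to know whether the optimal kernel size can be expressed through the maximum density of Ruzsa–Szemerédi graphs.

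Two questions about the number of vertices also remain. Can $O(s^2)$ vertices be reached in TC⁰? And can a kernel that is allowed to enlarge the vertex cover have substantially fewer than $s^2$ vertices? For such kernels, Corollary 5.6 only excludes $O(s^{3/2-\varepsilon})$.
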